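# LOG-SOBOLEV BOUNDS ON MIXING TIMES WITHOUT THE SMALLEST STATIONARY PROBABILITY

Claude

*Autonomous unpublished manuscript*

Diaconis and Saloff-Coste bounded the chi-square mixing time $\tau$ of a finite irreducible Markov chain in continuous time in terms of its log-Sobolev constant $\alpha$ and $\log\log(1/\pi_*)$, where $\pi_*$ is the smallest stationary probability. We prove that $\alpha\tau\le\frac12\log d+6$, and that $\alpha\tau\le\frac14\log d+6$ for reversible chains. Here $d$ is either the degree of the minimal polynomial of the kernel or the number of vertices in a longest self-avoiding path. In particular, $d$ is at most the number of states. Both bounds are optimal up to the additive constant. For reversible chains we also give a bound that never exceeds a universal multiple of the spectral profile bound and can be smaller by a factor of order $\log\log(1/\pi_*)$.

## 1. Introduction

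The log-Sobolev constant of a finite Markov chain controls its time to stationarity, up to a correction that depends on the least likely state. This correction is unbounded even on a two-point space. We show that it can be replaced by quantities that are bounded in terms of the number of states, and are sometimes much smaller.

Let $K$ be an irreducible Markov kernel on a finite set $\mathcal X$ with at least two points. Write $\pi$ for its stationary distribution, and set
$$\pi_*=\min_x\pi(x),\qquad H_t=e^{-t(I-K)},\qquad h_t^x(y)=H_t(x,y)/\pi(y).$$
Norms and inner products refer to $\pi$. With
$$\mathcal E(f,g)=\langle (I-K)f,g\rangle,\qquad \mathcal L(f)=\sum_x f(x)^2\log\frac{f(x)^2}{\|f\|_2^2}\,\pi(x),$$
the spectral gap, log-Sobolev constant and mixing time are
$$\lambda=\inf\frac{\mathcal E(f,f)}{\operatorname{Var}(f)},\qquad \alpha=\inf\frac{\mathcal E(f,f)}{\mathcal L(f)},\qquad \tau=\inf\{t>0:\max_x\|h_t^x-1\|_2\le 1/e\}.$$
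Throughout, $\kappa=4$ if $K$ is reversible and $\kappa=2$ otherwise. Diaconis and Saloff-Coste [2, Theorem 3.7 and Corollary 3.11] proved that, when $\pi_*\le1/e$,
$$\tau\le\frac{\log\log(1/\pi_*)}{\kappa\alpha}+\frac1\alpha, \tag{1.1}$$
and that every reversible chain satisfies
$$\tau\ge\frac1{2\alpha}. \tag{1.2}$$

Let $m$ be the degree of the minimal polynomial of $K$. For a reversible chain, this is the number of distinct eigenvalues. Let $\ell$ be the largest number of distinct states $x_1,\dots,x_\ell$ with $K(x_i,x_{i+1})>0$ for all $i<\ell$. Put
$$d=\min\{m,\ell\}\le|\mathcal X|.$$

**THEOREM 1.1.** *For every finite irreducible chain, every state $x$ and every $c\ge0$,*
$$\|h_t^x-1\|_2\le e^{1-c}\qquad\text{for } t\ge\frac{\log d}{\kappa\alpha}+\frac5\alpha+\frac c\lambda .$$
*In particular,*
$$\tau\le\frac{\log d}{\kappa\alpha}+\frac6\alpha .$$

Thus, at the price of a larger additive constant, $\log(1/\pi_*)$ in (1.1) can be replaced by $\min\{m,\ell,\log(1/\pi_*)\}$. This is a gain when $d$ is much smaller than $\log(1/\pi_*)$. Neither leading coefficient can be lowered.

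**THEOREM 1.2.** (i) *Let $G$ be a finite connected graph whose longest path has $\ell\ge2$ vertices. The supremum of $\alpha\tau$ over the irreducible reversible chains that move along edges of $G$ lies between $\frac14\log\ell$ and $\frac14\log\ell+6$.*

(ii) *For each $n\ge2$ there is an irreducible chain on $n+1$ states with $\log(1/\pi_*)\le16n$ and $\alpha\tau\ge\frac12\log n-6$.*

The supremum of $\alpha\tau$ on $n$ states is therefore $\frac12\log n+O(1)$, and $\frac14\log n+O(1)$ under reversibility. Part (ii) also shows that the factor 2 lost in (1.1) for nonreversible chains is unavoidable.

A later refinement of (1.1) is due to Goel, Montenegro and Tetali [4]. Their spectral profile $\Lambda(r)$ is the infimum of $\mathcal E(f,f)/\operatorname{Var}(f)$ over nonconstant $f\ge0$ with $\pi(f>0)\le r$. Theorem 2.1 of [4] gives
$$\tau\le\rho:=\int_{4\pi_*}^{4e^2}\frac{dr}{r\Lambda(r)}. \tag{1.3}$$

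For reversible chains we can improve on this as well. Let $\lambda=\lambda_1<\dots<\lambda_{m-1}$ be the distinct nonzero eigenvalues of $I-K$. Let $V_u$ be the sum of the eigenspaces of those $\lambda_j$ that are at most $u$. For $u\ge\lambda$, set
$$N(u)=\#\{j:\lambda_j\le u\},\qquad M(u)=\max_{0\ne g\in V_u}\log\frac{\|g\|_2}{\|g\|_1},$$
$$D(u)=\min\{N(u),1+M(u)\},\qquad S=\int_\lambda^\infty D(u)\,\frac{du}{u^2}.$$

**THEOREM 1.3.** *For every finite irreducible reversible chain,*
$$\tau\le\frac1\alpha+60S\qquad\text{and}\qquad S\le\min\Big\{2\rho,\ \sum_{j=1}^{m-1}\frac1{\lambda_j}\Big\}.$$

By (1.2) and (1.3), this bound on $\tau$ is always at most $122\rho$. It can be of smaller order.

**EXAMPLE 1.1.** On $\{1,\dots,n\}^n$, choose a coordinate at random and give it a uniformly chosen value. Here $\lambda_j=j/n$, and $1/\alpha\sim n\log n$ by [2, Lemma 3.2 and Theorem A.1]. The bounds (1.1) and (1.3) are both of order at least $n(\log n)^2$; see Section 5.1. Theorem 1.3 gives order $n\log n$, which matches (1.2).

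Section 2 collects the background. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.3. Section 5 treats examples and proves Theorem 1.2(i). The Appendix constructs the chain in Theorem 1.2(ii).

Two earlier works are especially close to this one. Jerison [6] obtained total variation bounds in terms of the absolute spectral gap, with $|\mathcal X|$ in place of $\log(1/\pi_*)$. His argument, like Section 3.1, uses the linear recurrence satisfied by powers of a matrix. Building on work of Diaconis, Fill and Miclo (see [10]), he also bounded separation for reversible chains through the eigenvalues, counted with multiplicity. These results do not control the chi-square distance, and in their spectral gap form they are linear in $|\mathcal X|$.

Hermon and Peres [5] characterized $\tau$ for reversible chains, up to constants, by the tails of exit times from sets. On trees they showed that $\tau$ is comparable to $1/\alpha$ plus the total variation mixing time. To apply their general characterization, one still has to estimate the tails. Section 3.2 supplies such an estimate and adapts their use of a maximal inequality to nonreversible chains.

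Kozma [7] showed that (1.3) can be off by a factor of order $\log\log(1/\pi_*)$. The modified log-Sobolev bounds of [1] concern entropy and total variation, and they retain this factor. To our knowledge, the bounds in Theorems 1.1 and 1.3 are new.

## 2. Preliminaries

This section records the facts quoted from [2] and two elementary estimates on $\mathcal L$.

### 2.1. The semigroup

Both $H_t$ and its adjoint $H_t^*$ contract every $L^p(\pi)$. We have $h^x_{t+s}=H_s^*h_t^x$ and $\|H_t\|_{2\to\infty}=\max_x\|h_t^x\|_2$. For real $f$,
$$\mathcal E(f,f)=\tfrac12\sum_{x,y}(f(x)-f(y))^2\pi(x)K(x,y),\qquad \partial_t\|H_tf\|_2^2=-2\mathcal E(H_tf,H_tf).$$
Lemmas 2.4 and 3.1 of [2] give
$$\|h^x_{t+s}-1\|_2\le e^{-\lambda s}\|h_t^x-1\|_2,\qquad 2\alpha\le\lambda. \tag{2.1}$$
With $1/q+1/q'=1$, hypercontractivity [2, Theorem 3.5] reads
$$\|H_t\|_{2\to q}=\|H_t^*\|_{q'\to2}\le1\qquad\text{for }2\le q\le1+e^{\kappa\alpha t}. \tag{2.2}$$
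Since $e^2>7$, we may always take $q=8$ at $t=1/\alpha$.

Some examples will be specified by jump rates, that is, by a generator $c(K-I)$. The factor $c$ multiplies $\alpha$ and the eigenvalues, divides $\tau$, $\rho$ and $S$, and leaves $m$, $\ell$ and $\pi$ unchanged. It therefore has no effect on our theorems.

### 2.2. Two entropy estimates

The first estimate is standard. The second is a variant of a lemma of Rothaus [12].

**LEMMA 2.1.** *For every real $f\ne0$ and every $o\in\mathcal X$,*
$$\mathcal L(f)\ge2\|f\|_2^2\log\frac{\|f\|_2}{\|f\|_1}, \tag{2.3}$$
$$\mathcal L(f)\le\sum_x\Big(2+\log\frac1{\pi(x)}\Big)(f(x)-f(o))^2\pi(x). \tag{2.4}$$

PROOF. For (2.3), normalize $\|f\|_2=1$. Jensen's inequality for the probability $f^2\pi$ gives $\sum f^2\log(1/|f|)\,\pi\le\log\|f\|_1$.

For (2.4), we may replace $f$ by $|f|$ and then, by continuity, assume $f>0$. Put $g=f-f(o)$, $f_r=f(o)+rg$ and $\varphi(r)=\mathcal L(f_r)$ for $0\le r\le1$. Then $\varphi(0)=\varphi'(0)=0$ and
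$$\varphi''(r)=2\sum g^2\log\frac{f_r^2}{\|f_r\|_2^2}\,\pi+4\|g\|_2^2-4\frac{\langle g,f_r\rangle^2}{\|f_r\|_2^2}.$$
Drop the last term, use $f_r(x)^2/\|f_r\|_2^2\le1/\pi(x)$, and integrate twice. ∎

## 3. Smoothing in time of order $1/\alpha$

The argument for (1.1) starts from $\|h_0^x\|_2\le\pi_*^{-1/2}$. We show that a much better starting bound may be available a short time later.

**PROPOSITION 3.1.** *Every finite irreducible chain satisfies*
$$\text{(i)}\quad\|H_{2/\alpha}\|_{2\to\infty}\le256^m,\qquad\qquad\text{(ii)}\quad\|H_{3/\alpha}\|_{2\to\infty}\le2^{\ell+2}.$$

Given this proposition, the method of [2] completes the proof.

PROOF OF THEOREM 1.1. By Proposition 3.1, the density $h=h^x_{3/\alpha}$ has $\|h\|_2\le256^d$. Take $s=\log(12d)/(\kappa\alpha)$ and $q=1+12d$. By (2.2) and Hölder's inequality,
$$\|h^x_{3/\alpha+s}-1\|_2\le\|H_s^*h\|_2\le\|h\|_{q'}\le\|h\|_1^{1-2/q}\|h\|_2^{2/q}\le256^{1/6}<e.$$
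Since $(\log12)/\kappa<2$, the first assertion follows from (2.1). For the second, take $c=2$ and use $2/\lambda\le1/\alpha$. ∎

REMARKS. (i) The kernel $K^*$ has the same $\alpha$, $\lambda$, $m$ and $\ell$ as $K$. By Cauchy–Schwarz, $\max_{x,y}|h^x_{2t}(y)-1|\le e^{2-2c}$ for $t$ as in Theorem 1.1.

(ii) If $K$ is reversible with nonnegative eigenvalues, then $\|K^n(x,\cdot)/\pi-1\|_2\le\|h_n^x-1\|_2$. For such chains our upper bounds also hold in discrete time, after rounding up.

### 3.1. The minimal polynomial

A solution of a short recurrence that is bounded at the start and small later must already be fairly small halfway. The next lemma makes this precise. It is in the spirit of the Turán–Nazarov inequalities [11].

**LEMMA 3.2.** *Let $Q(z)=\prod_{j=1}^m(1-z_jz)=\sum_{i=0}^mq_iz^i$, where $|z_j|\le1$. Suppose that $\sum_iq_iu_{n-i}=0$ for all $n\ge m$, and put*
$$a=\sum_{0\le n<m}|u_n|,\qquad b=\sum_{4m\le n<5m}|u_n|.$$
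*Then $|u_{2m}|\le32^m(a+b)^{3/4}b^{1/4}$.*

PROOF. Let $R(z)=\sum_{n<4m}u_nz^n$. By the recurrence, the coefficient of $z^n$ in $QR$ is

- $\sum_{i\le n}q_iu_{n-i}$ for $n<m$;
- zero for $m\le n<4m$;
- $-\sum_{i\le n-4m}q_iu_{n-i}$ for $4m\le n<5m$.

There are no higher terms. As $\sum|q_i|\le2^m$, we get
$$|Q(z)R(z)|\le2^mr^m(a+r^{4m}b)\qquad\text{for }|z|=r\ge1.$$

Write $G_r(P)$ for the geometric mean of $|P|$ on this circle. Jensen's formula gives $G_r(Q)\ge|Q(0)|=1$. Mahler's inequality [8] says that a polynomial $P=\sum p_jz^j$ of degree at most $k$ satisfies $|p_j|r^j\le\binom kjG_r(P)$. Hence
$$|u_{2m}|r^{2m}\le2^{4m-1}G_r(R)\le2^{4m-1}G_r(QR),$$
and so
$$|u_{2m}|\le\tfrac12\,32^m\,r^{-m}(a+r^{4m}b).$$
If $b>0$, choose $r^{4m}=(a+b)/b$. If $b=0$, let $r\to\infty$. ∎

PROOF OF PROPOSITION 3.1(i). Put $T=2/\alpha$ and $\delta=T/(4m)$. The matrix $H_\delta$ lies in the $m$-dimensional algebra of polynomials in $K$. Its minimal polynomial therefore has degree at most $m$. The roots lie in the closed unit disc because $H_\delta$ is stochastic.

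After adding zero roots if necessary, we can apply Lemma 3.2 to $u_n=h^x_{n\delta}(y)$ for each $y$. This gives the pointwise inequality
$$h^x_{T/2}\le32^m(a+b)^{3/4}b^{1/4},\qquad a=\sum_{n<m}h^x_{n\delta},\quad b=\sum_{4m\le n<5m}h^x_{n\delta}.$$
Here $\|a+b\|_1=2m$ and $\|b\|_2\le m\|h_T^x\|_2$. By (2.2), Hölder's inequality and $2m\le2^m$,
$$\|h_T^x\|_2\le\|h^x_{T/2}\|_{8/7}\le32^m\|a+b\|_1^{3/4}\|b\|_2^{1/4}\le64^m\|h_T^x\|_2^{1/4}.$$
Thus $\|h_T^x\|_2\le64^{4m/3}=256^m$. ∎

### 3.2. The longest path

Let $(X_t)$ be the continuous time chain, and let $\sigma_A=\inf\{t\ge0:X_t\notin A\}$. The next proof erases loops one vertex at a time, losing a factor 2 at each vertex.

**LEMMA 3.3.** *Let $B$ be a nonempty proper subset of $\mathcal X$, and put $\gamma=\alpha\log(1/\pi(B))$. Then $\mathbf E_xe^{\gamma\sigma_B/2}\le2^\ell$ for all $x$.*

PROOF. If $f$ is supported in $B$, then $\|f\|_1^2\le\pi(B)\|f\|_2^2$, so (2.3) gives $\mathcal E(f,f)\ge\gamma\|f\|_2^2$. The semigroup killed outside $B$ therefore has $L^2$ norm at most $e^{-\gamma t}$. In particular, $\mathbf E_ze^{\theta\sigma_B}<\infty$ for $0\le\theta<\gamma$.

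For such $\theta$ and for $A\subset B$, define
$$w_A^\theta(z)=\mathbf E_z[e^{\theta\sigma_A};\,X_{\sigma_A}\notin B].$$
Fix $x\in A$. Set $A'=A\setminus\{x\}$ and $r^\theta(z)=\mathbf E_z[e^{\theta\sigma_{A'}};X_{\sigma_{A'}}=x]$. Conditioning on the first step, and using the strong Markov property at $\sigma_{A'}$, we get
$$(1-\theta)w_A^\theta(x)=\sum_zK(x,z)w_A^\theta(z),\qquad w_A^\theta(z)=w_{A'}^\theta(z)+r^\theta(z)w_A^\theta(x).$$
It follows that
$$F(\theta)\,w_A^\theta(x)=\sum_zK(x,z)w^\theta_{A'}(z),\qquad F(\theta)=1-\theta-\sum_zK(x,z)r^\theta(z). \tag{3.1}$$

The function $F$ is concave, since each $r^\theta(z)$ is convex in $\theta$. It is also positive on $[0,\gamma)$. Indeed, $F$ does not involve $B$, and (3.1) remains valid with $A$ in place of $B$. In that case $w_A^\theta(x)>0$, and the right side is positive because some self-avoiding path leads from $x$ out of $A$. Concavity and positivity give $F(\gamma/2)\ge F(0)/2$.

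We claim that $w_A^{\gamma/2}(x)\le2^kw_A^0(x)$ whenever all self-avoiding paths in $A$ starting at $x$ have at most $k$ vertices. For $x\notin A$ this holds with $k=0$. For $x\in A$, consider any $z$ with $K(x,z)>0$. Self-avoiding paths in $A'$ starting at $z$ have at most $k-1$ vertices. By induction and (3.1),
$$w_A^{\gamma/2}(x)\le\frac2{F(0)}\,2^{k-1}\sum_zK(x,z)w^0_{A'}(z)=2^kw_A^0(x).$$
Now take $A=B$, for which $w_B^0=1$. ∎

For reversible chains, Hermon and Peres [5] pass from exit times to transition probabilities by Starr's maximal inequality. We use the following substitute. It combines the sector condition for chains built from short cycles (see [9]) with a square function argument in the manner of Stein [13].

**LEMMA 3.4.** *For $t>0$ and real $f$, the function $f^*=\sup_{t\le s\le2t}|H_sf|$ satisfies $\|f^*\|_2\le(1+\ell)\|f\|_2$.*

PROOF. The flow $\pi(x)K(x,y)$, $x\neq y$, has equal inflow and outflow at every state. It is therefore a nonnegative combination of directed simple cycles, each with at most $\ell$ vertices.

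On a cycle $x_1,\dots,x_k,x_{k+1}=x_1$, write $\nabla_if=f(x_i)-f(x_{i+1})$. Since $\sum_i\nabla_if=0$ and $|g(x_i)-g(x_1)|\le\frac12\sum_j|\nabla_jg|$,
$$\Big|\sum_ig(x_i)\nabla_if\Big|\le\frac k2\Big(\sum_i|\nabla_if|^2\Big)^{1/2}\Big(\sum_i|\nabla_ig|^2\Big)^{1/2}.$$
Summing over the cycles and applying Cauchy–Schwarz yields
$$|\mathcal E(f,g)|\le\ell\,\mathcal E(f,f)^{1/2}\mathcal E(g,g)^{1/2}. \tag{3.2}$$

Put $f_s=H_sf$, $g_s=(I-K)f_s$ and $J=\int_0^\infty s\|g_s\|_2^2\,ds$. The integral is finite because $g_s$ decays exponentially. Integration by parts gives $J=\int_0^\infty s^2\mathcal E(g_s,g_s)\,ds$. We also have
$$\int_0^\infty\mathcal E(f_s,f_s)\,ds\le\|f\|_2^2,\qquad \|g_s\|_2^2=\mathcal E(f_s,g_s).$$
By (3.2) and Cauchy–Schwarz, $J\le\ell\|f\|_2J^{1/2}$. Finally,
$$f^*\le|f_t|+\int_t^{2t}|g_s|\,ds\le|f_t|+\Big(\int_0^\infty s\,g_s^2\,ds\Big)^{1/2},$$
so $\|f^*\|_2\le\|f\|_2+J^{1/2}\le(1+\ell)\|f\|_2$. ∎

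PROOF OF PROPOSITION 3.1(ii). Take $t=1/\alpha$. Let $A$ be a set with $0<a=\pi(A)<1$, and put $f=1_A$ and $B=\{f^*>2^\ell a^{1/4}\}$. Since $1+\ell\le2^\ell$, Lemma 3.4 gives $\pi(B)\le a^{1/2}$. Lemma 3.3 then gives
$$\mathbf P_x(\sigma_B>t)\le2^\ell\pi(B)^{1/2}\le2^\ell a^{1/4},$$
which is also true if $B$ is empty. On the event $\{\sigma_B\le t\}$, we have $H_{2t-\sigma_B}f(X_{\sigma_B})\le2^\ell a^{1/4}$. The strong Markov property therefore yields
$$H_{2t}(x,A)\le2^{\ell+1}\pi(A)^{1/4}.$$
This holds trivially for $A=\varnothing$ and $A=\mathcal X$. If $\|\phi\|_8\le1$, then
$$|H_{2t}\phi(x)|\le2^{\ell+1}\int_0^\infty\pi(|\phi|>v)^{1/4}dv\le2^{\ell+1}\int_0^\infty\min\{1,v^{-2}\}\,dv=2^{\ell+2}.$$
Hence $\|H_{3t}\|_{2\to\infty}\le\|H_{2t}\|_{8\to\infty}\|H_t\|_{2\to8}\le2^{\ell+2}$. ∎

## 4. Reversible chains, one scale at a time

In this section $K$ is reversible. We remove the spectrum from the top down, working in $L^1$. The log-Sobolev inequality enters only at the end, so the cost $1/\alpha$ is paid once.

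### 4.1. The upper bound

The first assertion of Theorem 1.3 is the case $\eta=1/2$ of the following result, since $16\log40<60$.

**THEOREM 4.1.** *For a finite irreducible reversible chain and $0<\eta\le1/2$,*
$$\tau\le\frac1{2(1-\eta)\alpha}+\frac8\eta\log\Big(\frac{20}\eta\Big)S.$$

Write $P_v$ for the orthogonal projection onto $V_v$.

**LEMMA 4.2.** *Let $0<\eta\le1/2$ and $u\ge\lambda$. There is $v\in[(1-\eta)u,(1-\eta/2)u]$ such that*
$$\|H_t(g-P_vg)\|_1\le(48/\eta)^{D(u)}e^{-tv}\|g\|_1\qquad\text{for all }g\in V_u,\ t\ge0.$$

PROOF. For any $v$, the left side is at most $e^{-tv}\|g\|_2\le e^{M(u)-tv}\|g\|_1$. This settles the case $D(u)=1+M(u)$.

Now let $D(u)=N(u)=N$. Let $W$ be the restriction of $H_{1/u}$ to the complexification of $V_u$. It contracts the $L^1$ norm. It is annihilated by $\chi(z)=\prod_{j\le N}(z-\beta_j)$, where $\beta_j=e^{-\lambda_j/u}$. The identity
$$\chi(z)-\chi(W)=(z-W)\sum_{j=1}^N\prod_{i<j}(W-\beta_i)\prod_{i>j}(z-\beta_i)$$
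shows that $\|(z-W)^{-1}\|_{1\to1}\le N2^{N-1}/|\chi(z)|$ whenever $|z|\le1$ and $\chi(z)\ne0$.

As $v$ ranges over the allowed values, $r=e^{-v/u}$ covers an interval of length at least $\eta/(2e)$. By Chebyshev's theorem, a monic polynomial of degree $N$ attains modulus at least $2(b/4)^N$ on any interval of length $b$. We can thus choose $v$ with $|\chi(r)|\ge2(\eta/(8e))^N$. Since the $\beta_j$ are positive, $|\chi(z)|\ge|\chi(r)|$ on the circle $|z|=r$.

The eigenvalues of $W$ inside this circle are those with $\lambda_j>v$. By Cauchy's formula, $W^n(g-P_vg)$ is the average of $z^{n+1}(z-W)^{-1}g$ over the circle. Therefore
$$\|W^n(g-P_vg)\|_1\le r^{n+1}\frac N4\Big(\frac{16e}\eta\Big)^N\|g\|_1\le r^{n+1}\Big(\frac{48}\eta\Big)^N\|g\|_1,$$
where we used $N/4\le e^{N/(4e)}\le(3/e)^N$. Take $n=\lfloor tu\rfloor$. Then $r^{n+1}\le e^{-tv}$, and $H_{t-n/u}$ contracts $L^1$. ∎

PROOF OF THEOREM 4.1. Set $u_0=2$. While $u_k\ge\lambda$, let $u_{k+1}$ be the number $v$ given by Lemma 4.2 for $u=u_k$. Let $p$ be the first index with $u_p<\lambda$.

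The intervals $[u_k,u_k/(1-\eta/2))$ are disjoint, and the integral of $u^{-2}$ over the $k$th is $\eta/(2u_k)$. So every nondecreasing $F\ge0$ on $[\lambda,\infty)$ satisfies
$$\sum_{k<p}\frac{F(u_k)}{u_k}\le\frac2\eta\int_\lambda^\infty F(u)\,\frac{du}{u^2}. \tag{4.1}$$
For $k<p$, define
$$\varepsilon_k=\frac{\eta\lambda}{2u_k},\qquad t_k=\frac2{u_k}\Big(D(u_k)\log\frac{48}\eta+\log\frac1{\varepsilon_k}\Big).$$
By (4.1), $\sum\varepsilon_k\le1$ and
$$t:=\sum_{k<p}t_k\le\frac4\eta\Big(S\log\frac{48}\eta+\frac1\lambda\log\frac{2e}\eta\Big). \tag{4.2}$$

Start from $g_0=h_0^x-1\in V_2$, which has $\|g_0\|_1\le2$. Put
$$g_{k+1}=P_{u_{k+1}}H_{t_k}g_k,\qquad w_k=H_{t_k}g_k-g_{k+1}.$$
Since $u_{k+1}\ge u_k/2$, Lemma 4.2 gives $\|w_k\|_1\le\varepsilon_k\|g_k\|_1$. Hence $\|g_{k+1}\|_1\le(1+\varepsilon_k)\|g_k\|_1$, and $\sum_k\|w_k\|_1\le2e$.

For $g\in V_u$ we have $\mathcal E(g,g)\le u\|g\|_2^2$, so (2.3) gives $\|g\|_2\le e^{u/(2\alpha)}\|g\|_1$. The function $w_k$ involves only eigenvalues in $[(1-\eta)u_k,u_k]$. With $s=1/(2(1-\eta)\alpha)$, it follows that
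$$\|H_sw_k\|_2\le e^{-u_k/(2\alpha)}\|w_k\|_2\le\|w_k\|_1.$$
Because $g_p=0$,
$$h^x_{t+s}-1=\sum_{k<p}H_{t_{k+1}+\dots+t_{p-1}}H_sw_k,$$
and so $\|h^x_{t+s}-1\|_2\le2e<e^2$. By (2.1), $\tau\le s+t+3/\lambda$.

Finally, $D\ge1$ implies $1/\lambda\le S$. Using (4.2) and $\eta\le1/2$,
$$t+\frac3\lambda\le\frac{4S}\eta\log\frac{96e^{11/8}}{\eta^2}\le\frac{8S}\eta\log\frac{20}\eta.\qquad∎$$

**COROLLARY 4.3.** *Along any sequence of finite irreducible reversible chains with $\alpha S\to0$, we have $2\alpha\tau\to1$. This holds in particular if $m\alpha/\lambda\to0$.*

PROOF. Combine (1.2) with Theorem 4.1 for arbitrarily small $\eta$, and note that $S\le m/\lambda$. ∎

### 4.2. Comparison with the spectral profile

END OF THE PROOF OF THEOREM 1.3. The bound $S\le\sum_j1/\lambda_j$ follows by integrating $N(u)/u^2$.

For the other bound, fix $u\ge\lambda$. Choose $g\in V_u$ with $\|g\|_1=1$ and $\|g\|_2=e^{M(u)}$, and put $r_u=4e^{-2M(u)}$. Since $\|g\|_2^2\le\|g\|_\infty\le1/\pi_*$, we have $r_u\ge4\pi_*$. We claim that $\Lambda(r_u)\le4u$.

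If $r_u>1/2$, this follows from $\Lambda(1/2)\le2\lambda$ [4, Lemma 2.2]. Otherwise, truncate as in [4] by setting $f=(|g|-1/r_u)_+$. Then $\pi(f>0)\le r_u\le1/2$ and $f^2\ge g^2-2|g|/r_u$. Thus
$$\operatorname{Var}(f)\ge\tfrac12\|f\|_2^2\ge\tfrac14\|g\|_2^2,\qquad\mathcal E(f,f)\le\mathcal E(g,g)\le u\|g\|_2^2,$$
which proves the claim. As $\Lambda$ is nonincreasing, Fubini's theorem gives
$$\rho=\int_{4\pi_*}^{4e^2}\frac{dr}r\int_{\Lambda(r)/4}^\infty\frac{du}{4u^2}\ge\int_\lambda^\infty\frac{du}{4u^2}\int_{r_u}^{4e^2}\frac{dr}r=\frac12\int_\lambda^\infty\frac{1+M(u)}{u^2}\,du\ge\frac S2.\qquad∎$$

## 5. Examples and applications

We first compare the new bounds with (1.3), and then describe two settings in which they are sharp.

### 5.1. Gains over the spectral profile

In Example 1.1, take $n\ge4$. The indicator of a set with $k$ prescribed coordinates shows that $\Lambda(r)\le k/n$ for $r\ge n^{-k}$. Integrating over $[n^{-k},n^{-k+1}]$ for $1\le k<n$ gives
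$$\rho\ge n\log n\sum_{k<n}\frac1k\ge n(\log n)^2.$$
So Theorem 1.3 gains a factor of order $\log n\sim\log\log(1/\pi_*)$.

Theorem 1.1 can gain as much. Here is a simplified form of Kozma's construction [7]. Take a star with center $0$ and leaves $1,\dots,n$, where $n\ge2$. Give leaf $k$ mass $\pi(k)=e^{-2^k}$ and let it jump to $0$ at rate $2^{k+1}$. Define the remaining rates by reversibility. Then
$$\mathcal E(f,f)=\sum_k2^{k+1}(f(k)-f(0))^2\pi(k),$$
so (2.4) gives $\alpha\ge1$. As $\ell=3$, Theorem 1.1 gives $\tau\le7$. On the other hand, the indicator of leaf $k$ shows that $\Lambda(r)\le2^{k+2}$ for $r\ge e^{-2^k}$. Hence $\rho\ge(n-1)/8$.

### 5.2. Chains on a given graph

PROOF OF THEOREM 1.2(i). The upper bound is Theorem 1.1. For the lower bound, put $n=\ell-1$ and let $x_0,\dots,x_n$ be a longest path. Partition the vertices of $G$ into connected sets $U_0,\dots,U_n$ with $x_k\in U_k$.

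Let $\mathcal E_0$ be the Dirichlet form of the Ehrenfest chain on $\{0,\dots,n\}$, whose stationary measure is $\nu(k)=2^{-n}\binom nk$. This chain has log-Sobolev constant $1/n$ and spectral gap $2/n$ [2, Example 3.3]. The gap is a simple eigenvalue, with normalized eigenfunction $\psi(k)=(n-2k)/\sqrt n$.

Set $\pi=\nu(k)/|U_k|$ on $U_k$. Write $\bar f(k)=f(x_k)$, and let $\mathcal E'(f)$ be the sum of $(f(x)-f(y))^2$ over the edges lying inside the sets $U_k$. For $R>0$, consider the $\pi$-reversible chain on $G$ with Dirichlet form
$$\mathcal E_0(\bar f,\bar f)+R\,\mathcal E'(f).$$
Denote its parameters by $\alpha_R$, $\lambda_R$ and $\tau_R$.

For $f\ge0$, let $F(k)$ be the quadratic mean of $f$ on $U_k$. Decompose the entropy along the partition, and apply the log-Sobolev inequality of each connected set $U_k$. This gives
$$\mathcal L(f)\le n\,\mathcal E_0(F,F)+C\mathcal E'(f).$$
Also $(F(k)-\bar f(k))^2\le C\mathcal E'(f)$, because $F(k)$ lies between the extreme values of $f$ on $U_k$. Here $C$ is independent of $f$ and $R$. For each $\varepsilon>0$, we conclude that
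$$\mathcal L(f)\le(1+\varepsilon)n\,\mathcal E_0(\bar f,\bar f)+C_\varepsilon\mathcal E'(f).$$
Hence $\liminf_{R\to\infty}\alpha_R\ge1/n$.

Extend $\psi$ to be constant on each $U_k$. As a test function, it gives $\lambda_R\le2/n$. A normalized eigenfunction $\phi_R$ for $\lambda_R$ then has $\mathcal E'(\phi_R)\le2/(nR)$. Any limit point of $\phi_R$ is thus constant on each $U_k$, with mean 0, norm 1 and Ehrenfest energy at most $2/n$. It must equal $\pm\psi$, so $|\phi_R(x_0)|\to\sqrt n$. Since $\|h_t^{x_0}-1\|_2\ge|\phi_R(x_0)|e^{-2t/n}$,
$$\liminf_{R\to\infty}\alpha_R\tau_R\ge\tfrac14(2+\log n)\ge\tfrac14\log\ell.\qquad∎$$

### 5.3. Chains of diameter $m-1$

Suppose that $K$ is reversible and that two states $x,y$ are at graph distance $m-1$. Birth and death chains and simple random walks on distance-regular graphs have this property. With $\Sigma=\sum_j1/\lambda_j$, we claim that
$$\max\Big\{\frac1{2\alpha},\frac\Sigma3\Big\}\le\tau\le\frac1\alpha+60\Sigma .$$

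Only $\Sigma\le3\tau$ needs proof. The function $t\mapsto h_t^x(y)$ has the form $1+\sum_jc_je^{-\lambda_jt}$, and its derivatives of orders $0,\dots,m-2$ vanish at $0$. These conditions form a Vandermonde system that determines the $c_j$. The distribution function of a sum of independent exponential variables with rates $\lambda_j$ meets the same conditions, so the two functions agree. For birth and death chains this identity is classical; see [3].

For $t\ge2\tau$, Cauchy–Schwarz and (2.1) give $|h_t^x(y)-1|\le e^{-2-\lambda(t-2\tau)}$. Therefore
$$\Sigma=\int_0^\infty(1-h_t^x(y))\,dt\le2\tau+e^{-2}/\lambda\le2\tau+e^{-2}\Sigma,$$
and the claim follows.

## APPENDIX

This appendix proves Theorem 1.2(ii). The chain descends one step at a time to $0$, and from $0$ it jumps directly to any other state. The upward jumps alone give $\alpha\ge1$, while the descent takes time about $\frac12\log n$.

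PROOF OF THEOREM 1.2(ii). For $1\le k\le n$, put
$$s_k=\sqrt k+\frac{k^2}n,\qquad b_k=s_k+7\sqrt{s_k},\qquad F_k=e^{-s_k},\qquad w_k=F_k-F_{k+1},$$
where $F_{n+1}=0$. Since $s_k\ge1$, we have $8\sqrt{s_k}\le b_k\le8s_k$. Define
$$\pi(k)=\frac{w_k}{2b_k},\qquad\pi(0)=1-\sum_{k\ge1}\pi(k)\ge1-\frac1{16e}>0.97.$$
Let the chain jump from $k$ to $k-1$ at rate $F_k/\pi(k)$, and from $0$ to $k$ at rate $w_k/\pi(0)$. It is irreducible. The measure $\pi$ is stationary because $F_k=F_{k+1}+w_k$ and $F_1=\sum_kw_k$.

For $k<n$, the increments $\delta_k=s_{k+1}-s_k$ satisfy
$$\frac1{3s_k}\le\delta_k\le\frac1{2\sqrt k}+\frac{3k}n .$$
By Cauchy–Schwarz, the upper bound gives
$$\sum_{k<n}\frac{\delta_k^2}{s_k}\le\sum_{k<n}\Big(\frac1{4k^{3/2}}+\frac9n\Big)\le10. \tag{A.1}$$

*The log-Sobolev constant.* The lower bound on $\delta_k$ and the inequality $1-e^{-\delta}\ge\delta/(1+\delta)$ give $w_k\ge F_k/(4s_k)$. This also holds for $k=n$. Hence $1/\pi(k)\le64s_k^2e^{s_k}$. Using $\log s\le2(\sqrt s-1)$, we obtain
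$$2+\log\frac1{\pi(k)}\le s_k+4\sqrt{s_k}+\log64-2\le b_k .$$
In particular, $\log(1/\pi_*)\le8s_n\le16n$. Keeping only the upward jumps in the Dirichlet form and applying (2.4),
$$\mathcal E(f,f)\ge\frac12\sum_kw_k(f(k)-f(0))^2=\sum_kb_k(f(k)-f(0))^2\pi(k)\ge\mathcal L(f).$$
Thus $\alpha\ge1$.

*The descent.* Start at $n$, and let $Z$ be the time spent in $\{1,\dots,n-1\}$ before the first visit to $0$. It is a sum of independent exponential variables with means $\pi(k)/F_k=(1-e^{-\delta_k})/(2b_k)$. Since $s_1\le2$ and $s_n\ge n$, (A.1) gives
$$\mathbf EZ\ge\sum_{k<n}\frac{\delta_k}{2b_k}-\sum_{k<n}\frac{\delta_k^2}{4s_k}\ge\int_2^n\frac{ds}{2(s+7\sqrt s)}-\frac52=\log\frac{\sqrt n+7}{\sqrt2+7}-\frac52\ge\frac12\log n-5,$$
and
$$\operatorname{Var}Z\le\sum_{k<n}\frac{\delta_k^2}{256\,s_k}<0.04.$$

For $0\le t\le\frac12\log n-6$, Chebyshev's inequality yields $H_t(n,0)\le\mathbf P(Z\le t)<0.04$. Since $\pi(0)>0.97$, we have $\|h_t^n-1\|_2\ge\|h_t^n-1\|_1>1$ at these times. Hence
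$$\alpha\tau\ge\tau\ge\tfrac12\log n-6.\qquad∎$$

## REFERENCES

[1] BOBKOV, S. G. and TETALI, P. (2006). Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.* **19** 289–336.

[2] DIACONIS, P. and SALOFF-COSTE, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

[3] DIACONIS, P. and SALOFF-COSTE, L. (2006). Separation cut-offs for birth and death chains. *Ann. Appl. Probab.* **16** 2098–2122.

[4] GOEL, S., MONTENEGRO, R. and TETALI, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* **11** 1–26.

[5] HERMON, J. and PERES, Y. (2018). A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields* **170** 769–800.

[6] JERISON, D. (2013). General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.

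[7] KOZMA, G. (2007). On the precision of the spectral profile. *ALEA Lat. Am. J. Probab. Math. Stat.* **3** 321–329.

[8] MAHLER, K. (1960). An application of Jensen's formula to polynomials. *Mathematika* **7** 98–100.

[9] MATHIEU, P. (2006). Carne–Varopoulos bounds for centered random walks. *Ann. Probab.* **34** 987–1011.

[10] MICLO, L. (2010). On absorption times and Dirichlet eigenvalues. *ESAIM Probab. Stat.* **14** 117–150.

[11] NAZAROV, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* **5** 663–717.

[12] ROTHAUS, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* **64** 296–313.

[13] STEIN, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton Univ. Press.
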